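\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\def\0{\mathbf{0}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\G{\Gamma}
\def\eps{\varepsilon}

\begin{document}
\title{Probabilistic Forwarding of Coded Packets\\ with Repeaters on Planar Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source at the centre of a large planar grid encodes $k$ data packets into $n$ packets with a maximum distance separable code, and every other node forwards each packet it hears with probability $p$. A positive fraction of the nodes can decode only if $p$ is at least the site percolation threshold $p_c$. However, a node that has decoded knows all $n$ packets, including those it never heard. We ask whether the threshold falls when a random fraction $\eps$ of the nodes, the repeaters, may forward these packets too. On the triangular grid, the answer changes between $k=18$ and $k=19$. If $k\le18$ and $n$ exceeds an absolute constant, every $\eps>0$ lowers the threshold, by $\eps^{36/(91-5k)+o(1)}$ as $\eps\to0$. If $k\ge19$, then for each $n$ the threshold is exactly $p_c$ for all small enough $\eps$. On the square grid, we prove the corresponding dichotomy in terms of the one-arm exponent, for all but at most one $k$. On the triangular grid, for fixed $k$ and large $n$, we also find the exponent of the repeater density needed for a near-broadcast below $p_c$. Finally, on both grids, long codes of sufficiently high rate have threshold exactly $p_c$ even if every node is a repeater.
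\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of small wireless devices must regularly deliver the same data, such as a software update, to nearly all of their members. Probabilistic forwarding \cite{sasson,haas} does this without any knowledge of the topology: a node that obtains a new packet passes it on with probability $p$, and otherwise stays silent.

Vinay Kumar and Kashyap \cite{VK}, continuing \cite{VAK}, combined this rule with erasure coding. Their source expands $k$ data packets into $n$ packets using a maximum distance separable (MDS) code, so that any $k$ of them determine the data. They identify the $n$ packets with $n$ independent site percolations, and observe that, for fixed $n$, reaching most of a very large grid requires $p$ to exceed the critical probability $p_c$. Their later analyses of grids \cite{VK2} and, with Yogeshwaran, of random geometric graphs \cite{VKY} also take place in the supercritical phase. In this protocol, a node forwards only packets that it has heard.

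The code allows more. A node that hears $k$ packets can compute the other $n-k$ and treat them as received. We call a node that does so a \emph{repeater}, after the repeaters proposed for the erasure-coded protocol FBcast \cite{fbcast}. Re-encoding may be too costly for most devices, so we let only a fraction $\eps$ of the nodes be repeaters. Our question is whether repeaters let the broadcast run below $p_c$, and in particular whether an arbitrarily small density of them suffices. To our knowledge, this has not been studied.

One might expect that it always does. Aizenman and Grimmett \cite{AG} introduced the principle that any essential local enhancement, at any positive density, lowers $p_c$; complete proofs for our two lattices are in \cite{BBR}. For $k\ge2$, however, re-encoding is not local, since it requires several packets to arrive from afar. We show that on the triangular grid, for $n$ above an absolute constant, every positive density lowers the threshold \emph{if and only if} $k\le18$. We also find the exponent of the drop. For $k=1$, the model resembles weakly coupled planes of percolation, and our exponent $18/43$ agrees with the prediction for that problem (see \cite{GSS}). Interdependent networks \cite{buldyrev} also involve connectivity in several layers at once, but there the coupling removes nodes, whereas here it adds transmissions.

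Section~\ref{sec:formulation} defines the model. Section~\ref{sec:sparse} treats sparse repeaters, and Section~\ref{sec:all} treats networks in which every node is a repeater. The longer proofs are collected in the Appendix.

\section{Problem Formulation}\label{sec:formulation}

We work on two lattices with vertex set $\Z^2$: the square lattice, and the triangular lattice obtained by adding parallel diagonals, one to each face. Distances are measured in the maximum norm $\|\cdot\|$. Let $B_r(x)=\{y:\|y-x\|\le r\}$ and $B_r=B_r(\0)$. For odd $m$, the network is the grid $\G_m=B_{(m-1)/2}$, with the source at $\0$.

Each site belongs to the set $D$ of repeaters with probability $\eps$. For each $j\in\{1,\dots,n\}$, each site is \emph{open in layer $j$} with probability $p$. All these choices are independent.

The source holds and transmits all $n\ge k$ packets. A node \emph{hears} a packet when a neighbour transmits it, and \emph{decodes} once it has heard $k$ distinct packets. It \emph{holds} packet $j$ if it has heard it, or if it is a repeater that has decoded. When a node other than the source first holds packet $j$, it transmits that packet if and only if it is open in layer $j$. The final outcome does not depend on the timing, and is increasing in $D$ and in the sets of open sites. The protocol of \cite{VK} is the case $\eps=0$.

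Let $R^m_{k,n}$ be the number of nodes that decode, counting the source. Following \cite{VK}, for $\delta\in(0,1)$ we speak of a \emph{near-broadcast} when $\E[R^m_{k,n}]\ge(1-\delta)m^2$, and write $p_{k,n,\delta}(m,\eps)$ for the least $p$ that achieves one. We define the \emph{threshold} by
\[
p^*_{k,n}(\eps):=\inf\Bigl\{p\ \Big|\ \limsup_{m\to\infty}\frac{\E[R^m_{k,n}]}{m^2}>0\Bigr\}.
\]
Equivalently, it is the infimum over $\delta$ of $\liminf_m p_{k,n,\delta}(m,\eps)$. Let $p_c$ be the critical probability of site percolation on the lattice in use. The following baseline is proved in Section~\ref{app:base} of the Appendix.

\begin{lem}\label{lem:base}
We have $p^*_{k,n}(\eps)\le p_c$, with equality if $\eps=0$ or $n=k$.
\end{lem}

We want to know when this inequality is strict. We also study the density needed for a subcritical near-broadcast,
\[
\eps_{k,n,\delta}:=\inf\Bigl\{\eps\ \Big|\ \limsup_{m\to\infty}p_{k,n,\delta}(m,\eps)<p_c\Bigr\}.
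\]

\section{Sparse Repeaters}\label{sec:sparse}

\subsection{Site percolation near the critical point}

Let $A(r,r')=\{x:r\le\|x\|\le r'\}$. Let $\pi_p(r,r')$ be the probability that an open path in this annulus joins its inner and outer boundaries. We omit the subscript when $p=p_c$, and call $\pi(r):=\pi(0,r)$ the \emph{one-arm probability}. Besides the Harris and BK inequalities \cite{grimmett}, we use the following known facts, in which $c,C>0$ depend only on the lattice.

\smallskip
\noindent\textbf{(P1)} At $p_c$, for every $r\ge1$, the annulus $A(5r,6r)$ contains an open circuit around $\0$ with probability at least $c$. For $1\le r\le r'$,
\[
c\Bigl(\frac r{r'}\Bigr)^{C}\le\frac{\pi(r')}{\pi(r)}\le C\Bigl(\frac r{r'}\Bigr)^{c},
\quad \pi(r,r')\le C\,\frac{\pi(r')}{\pi(r)}.
\]
These are standard consequences of the Russo--Seymour--Welsh estimates \cite{kesten82,kesten87,nolin}.

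\smallskip
\noindent\textbf{(P2)} If $p<p_c$, then $\pi_p(r,2r)\to0$ as $r\to\infty$ \cite{kesten82}.

\smallskip
\noindent\textbf{(P3)} On the triangular lattice, $p_c=\frac12$ and $\pi(r)=r^{-5/48+o(1)}$ \cite{LSW}. The characteristic length satisfies $L(p)=(\frac12-p)^{-4/3+o(1)}$ as $p\uparrow\frac12$ \cite{SW}. For $p<\frac12$ close to $\frac12$, we have $\pi_p(r,2r)\le Ce^{-cr/L(p)}$ for all $r\ge1$. If moreover $20r\le L(p)$, then the circuit bound of (P1) holds at $p$, and $\pi_p(0,10r)\ge c\,\pi(r)$ \cite{kesten87,nolin}.

\smallskip
\noindent\textbf{(P4)} For every $\zeta>0$ there is $\xi(\zeta)\in(0,1)$ with the following property. Suppose that a random set $\mathcal S\subseteq\Z^2$ contains each point with probability at least $1-\xi(\zeta)$, and that its restrictions to any two sets at distance more than $14$ are independent. Then, for all $u\ge1$ and $z\in B_u$, a square-lattice path in $\mathcal S\cap B_u$ joins $\0$ to $z$ with probability at least $1-\zeta$. This is the domination theorem of \cite{LSS} followed by the Peierls argument.

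\smallskip
On either lattice, we define the one-arm exponent as
\[
\alpha:=\liminf_{r\to\infty}\frac{-\log\pi(r)}{\log r}.
\]
It is positive by (P1), and at most $\frac13$ by \cite{kesten87}.

\subsection{When the threshold moves}

Our main result is the following dichotomy.

\begin{thm}\label{thm:main}
On either lattice, the following hold.
\begin{enumerate}
\item[\emph{(a)}] If $(k+1)\alpha>2$, then for every $n\ge k$ there is $\eps_0>0$ such that $p^*_{k,n}(\eps)=p_c$ for all $\eps\le\eps_0$.
\item[\emph{(b)}] If $(k+1)\alpha<2$, then there is $n_0$ such that $p^*_{k,n}(\eps)<p_c$ for all $n\ge n_0$ and all $\eps>0$.
\end{enumerate}
On the triangular lattice, \emph{(a)} applies to all $k\ge19$ and \emph{(b)} to all $k\le18$.
\end{thm}

On the square lattice, (a) covers all large $k$, (b) covers at least $k\le4$, and at most one $k$ is left undecided. Note that $n_0$ does not depend on $\eps$. Some condition on $n$ is necessary by Lemma~\ref{lem:base}, but we do not determine the least possible $n_0$.

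Here is an informal explanation. To matter at distance $r$, a repeater needs $k$ long paths that bring packets in, and one more that carries a new packet out. A box of side $r$ contains about $\eps r^2\pi(r)^{k+1}$ such repeaters, so everything depends on the sign of
\begin{equation}\label{eq:lambda}
\lambda:=2-(k+1)\alpha .
\end{equation}
This count is not a proof in either direction. For (a), repeaters can feed one another. We show that a whole group of cooperating repeaters still needs $k+1$ disjoint paths to the outside. For (b), a large expected number does not ensure that the broadcast continues. We construct a family of layers at each location that, once active, activates the corresponding family at the next location.

The two arguments match closely enough to give the size of the gain.

\begin{thm}\label{thm:shift}
On the triangular lattice, there is an absolute constant $n_0$ such that, for fixed $k\le18$ and $n\ge n_0$,
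\[
\tfrac12-p^*_{k,n}(\eps)=\eps^{\frac{36}{91-5k}+o(1)}\qquad\text{as }\eps\to0 .
\]
\end{thm}

The exponent rises from $18/43$ at $k=1$ to $36$ at $k=18$. At $k=19$, the gain is exactly zero for small $\eps$.

\subsection{Near-broadcast below the critical probability}

The threshold only concerns reaching some positive fraction of the nodes. For a prescribed fraction, redundancy and repeaters can be traded against each other as follows.

\begin{thm}\label{thm:near}
Suppose that $\pi(r)=r^{-\alpha+o(1)}$. For fixed $k\ge1$ and $\delta\in(0,1)$, we have $\eps_{k,n,\delta}=n^{-\gamma_k+o(1)}$ as $n\to\infty$, where $\gamma_k=\max\{1/\alpha,\,2/\alpha-k\}$. In particular, this holds on the triangular lattice, with
\[
\gamma_k=\begin{cases}96/5-k&\text{if }k\le9,\\ 48/5&\text{if }k\ge10.\end{cases}
\]
\end{thm}

Thus, on the triangular lattice, for $k\ge19$ and large $n$ there is a critical density of repeaters in $(0,1)$: the threshold equals $\frac12$ below it, and is smaller above it. The three theorems of this section are proved in Section~\ref{app:sparse} of the Appendix. They concern the forwarding probability, and we make no claim that repeaters reduce the total number of transmissions.

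\section{Repeaters at Every Node}\label{sec:all}

Now let $\eps=1$. Long codes of low rate do work below $p_c$. Indeed, if $k/n\le\rho<p$ and $n$ is large, then the nodes that are open in at least $k$ layers have density close to $1$, and decoding spreads along their clusters. We show that, at high rates, the threshold does not move at all.

Let $C_x$ be the open cluster of $x$ in one layer, and let
\[
\kappa(p):=\E\bigl[\,|C_\0|^{-1};\ \0\text{ is open}\,\bigr]
\]
be the number of clusters per site. For a finite set $W$ and $x\in W$, let $h_W(x)$ be the probability that an open path joins a site outside $W$ to a neighbour of $x$. Borrowing a term from iterative decoding \cite{di}, we call a finite non-empty $W$ a \emph{$\rho$-stopping set} if $h_W(x)\le\rho$ for all $x\in W$.

\begin{lem}\label{lem:stop}
If $p>0$ and $\rho>1-\kappa(p)/p$, then a $\rho$-stopping set exists.
\end{lem}
\begin{proof}
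Let $N(W)$ be the expected number of open clusters of the whole lattice that are contained in $W$. The event defining $h_W(x)$ does not depend on the state of $x$. When $x$ is open, it says that $C_x\not\subseteq W$. Hence
\begin{align*}
N(W)-N(W\setminus\{x\})&=\P(x\text{ open},\ C_x\subseteq W)\\
&=p\,(1-h_W(x)).
\end{align*}
If there is no $\rho$-stopping set, we can empty $\G_m$ one site at a time, always removing a site with $h_W(x)>\rho$ from the current set $W$. This gives $N(\G_m)\le p(1-\rho)m^2$. On the other hand,
\[
N(\G_m)=\sum_{x\in\G_m}\E\bigl[\,|C_x|^{-1};\ x\text{ open},\ C_x\subseteq\G_m\bigr],
\]
so $N(\G_m)/m^2\to\kappa(p)$. Thus $\kappa(p)\le p(1-\rho)$, a contradiction.
\end{proof}

\begin{thm}\label{thm:rate}
On either lattice, let $\rho>1-\kappa(p_c)/p_c$. For all sufficiently large $n$, and all $k$ with $\rho n\le k\le n$, we have $p^*_{k,n}(1)=p_c$.
\end{thm}

The proof is in Section~\ref{app:rate} of the Appendix. The constant $1-\kappa(p_c)/p_c$ is less than $1$, and numerical estimates \cite{ZFA} put it near $0.953$ on the square lattice. We do not claim that it is optimal.

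\appendix

Throughout, $g(r):=r^2\pi(r)^{k+1}$. By \eqref{eq:lambda},
\begin{equation}\label{eq:g}
\limsup_{r\to\infty}\frac{\log g(r)}{\log r}=\lambda .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:base}}\label{app:base}

Let $p>p_c$, and let $\theta>0$ be the probability that $\0$ is in an infinite open cluster. Put $r=\lfloor(m-1)/12\rfloor$ and take $x\in B_{4r}$. If $\0$ and $x$ are in infinite clusters and $A(5r,6r)$ contains an open circuit around $\0$, then they are joined inside $\G_m$. By (P1) and the Harris inequality, this happens in each of the first $k$ layers with probability at least $(c\theta^2)^k$. Hence $p^*_{k,n}(\eps)\le p$.

If $\eps=0$ or $n=k$, only the source holds packets that it has not heard. For $p<p_c$ all clusters are finite, so $R^m_{k,n}$ is almost surely bounded in $m$. Bounded convergence gives $\E[R^m_{k,n}]/m^2\to0$. \hfill$\blacksquare$

\subsection{Histories}\label{app:hist}

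We first describe, in local terms, everything that the protocol might do inside a box. A \emph{transmission} is a pair $(x,j)$ with $x$ open in layer $j$; we say that it is located at $x$. A \emph{history} in $B_r(z)$ is an acyclic directed graph on a set of transmissions located in this box, in which each vertex $(x,j)$ is assigned one of three types.
\begin{itemize}
\item An \emph{entry} has no parent, and satisfies $\|x-z\|=r$.
\item A \emph{relay} has exactly one parent, which is in layer $j$ and located at a neighbour of $x$.
\item A \emph{regeneration} has $x\in D$ and exactly $k$ parents, which are in distinct layers and located at neighbours of $x$.
\end{itemize}

To restrict a history to a smaller box, delete the vertices outside it, and turn those on its boundary into entries by deleting their incoming arcs. The result is again a history. A run of the protocol also defines an acyclic graph, in which the parents of a transmission are those that first caused its node to hold the packet. The restriction of this graph to any box avoiding the source is a history.

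For $r\ge1$, call $x$ \emph{$r$-bad} if some history in $B_{r+1}(x)$ has a regeneration at $x$ with a descendant at distance $r$ from $x$. This event is increasing and depends only on $B_{r+1}(x)$. Stopping a directed path when it first reaches distance $r$, and restricting, gives the following observation.

\smallskip
\noindent$(\ast)$ Consider a history in a box containing $B_{r+1}(x)$, or a run of the protocol with $\0\notin B_{r+1}(x)$. If a regeneration at $x$ has a descendant at distance at least $r$ from $x$, then $x$ is $r$-bad.

\smallskip
Let $b(r)$ be the probability that $B_r$ contains an $r$-bad site. The quadratic term below is usual in multiscale arguments (see, e.g., \cite{gouere}). The point of the lemma is the exponent $k+1$ in the linear term.

\begin{lem}\label{lem:rec}
Let $p\le p_c$, and let $M\ge100$ be a multiple of $4$. For all $r\ge1$,
\begin{align*}
b(Mr)\le{}&9M^2n\binom nk\pi(11r,Mr/4)^{k+1}\,b(r)\\
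&+225M^4\,b(r)^2 .
\end{align*}
\end{lem}
\begin{IEEEproof}
Let $x\in B_{Mr}$ be $Mr$-bad. Fix a history witnessing this, with a regeneration $t$ at $x$ and a directed path $P$ from $t$ to distance $Mr$. By $(\ast)$, $x$ is also $r$-bad. Put $\mathcal A=x+A(10r,Mr/2)$ and $\mathcal B=B_{Mr/2}(x)$. No entry is located in $\mathcal B$.

Suppose first that $\mathcal A$ contains no $r$-bad site. Every site of $\mathcal A$ is at distance at least $r$ both from $x$ and from the end of $P$. By $(\ast)$, all vertices of $P$ located in $\mathcal A$ are therefore relays, and so are all ancestors of $t$ located in $\mathcal A$. In particular, $P$ contains a crossing of $\mathcal A$ in a single layer.

Among $t$ and its ancestors, consider the regenerations located in $\mathcal B$. Choose one, $t'$, that has none of the others as an ancestor. It is not located in $\mathcal A$, so its $k$ parents are located in $B_{10r}(x)$. Trace each parent backwards. By the choice of $t'$, we meet only relays as long as we remain in $\mathcal B$. The history is finite and acyclic, so we eventually leave $\mathcal B$. This gives crossings of $\mathcal A$ in $k$ distinct layers.

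These $k$ crossings consist of ancestors of $t$, whereas the crossing in $P$ consists of descendants of $t$. By acyclicity, they have no transmission in common. So we have $k+1$ open crossings, and two that lie in the same layer use disjoint sites.

For $z\in r\Z^2$, let $E_z$ be the event that $B_r(z)$ contains an $r$-bad site. It has probability $b(r)$ and depends only on $B_{3r}(z)$. Choose $z\in r\Z^2\cap B_{Mr}$ with $x\in B_r(z)$; there are at most $9M^2$ possibilities. Then $E_z$ occurs, and our $k+1$ paths cross $z+A(11r,Mr/4)$. There are $n\binom nk$ choices of layers. Independence and the BK inequality give the first term.

Suppose instead that $\mathcal A$ contains an $r$-bad site. Then $E_z$ and $E_{z'}$ both occur, for some $z'\in r\Z^2\cap B_{2Mr}$ with $\|z-z'\|\ge8r$. These events are independent, and there are at most $25M^2$ choices of $z'$. This gives the second term.
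\end{IEEEproof}

\begin{prop}\label{prop:b}
Fix $k$, $n$ and $s>\lambda$. There are $M\ge100$ and $C_*,\beta>0$ such that the following holds for all $p\le p_c$ and all $\eps$. If $r$ is a power of $M$ and $C_*\eps\max\{1,r^s\}\le\beta$, then $b(r)\le C_*\eps r^s$.
\end{prop}
\begin{IEEEproof}
Put $\eta=(s-\lambda)/2$. By \eqref{eq:g}, there is $C_1$ with $g(r)\le C_1g(1)r^{s-\eta}$ for all $r\ge1$. By (P1), $\pi(11r,Mr/4)$ is at most a constant times $\pi(Mr)/\pi(r)$. So the coefficient of $b(r)$ in Lemma~\ref{lem:rec} is at most $C_2\,g(Mr)/g(r)$, where $C_2$ does not depend on $M$ or $r$. Choose a multiple $M\ge100$ of $4$ with $M^\eta\ge2C_2$, and put
\[
\beta=\inf_{r\ge1}\frac{C_2\,g(Mr)}{225M^4g(r)},
\]
which is positive by (P1). Whenever $b(r)\le\beta$, the lemma gives
\[
b(Mr)\le M^\eta\,\frac{g(Mr)}{g(r)}\,b(r).
\]
Bad sites are repeaters, so $b(1)\le9\eps$. Take $C_*=9C_1$. Induction over the powers $r'\le r$ of $M$ now yields
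\[
b(r')\le9\eps\,(r')^{\eta}\,\frac{g(r')}{g(1)}\le C_*\eps\,(r')^s\le\beta,
\]
as required.
\end{IEEEproof}

\begin{lem}\label{lem:die}
There is an absolute constant $\beta_0>0$ such that, if $n\pi_p(r,2r)+4b(r)\le\beta_0$ for some $r\ge1$, then $\sup_m\E[R^m_{k,n}]<\infty$. In particular, $p^*_{k,n}(\eps)\ge p$.
\end{lem}
\begin{IEEEproof}
Call $z\in r\Z^2$ \emph{porous} if $z+A(r,2r)$ has an open crossing in some layer, or if $B_{2r}(z)$ contains an $r$-bad site. This event has probability at most $\beta_0$ and depends only on $B_{4r}(z)$.

Suppose that a node $w$ with $\|w\|\ge20r$ transmits. Take a directed path from a transmission of the source to one at $w$, and round the coordinates of its sites down to multiples of $r$. Let $z$ be one of the rounded points, with $\|z\|>4r$ and $\|z-w\|\ge3r$. The path crosses $z+A(r,2r)$ on its way to $w$. If this crossing contains a regeneration, then its site is $r$-bad by $(\ast)$. Otherwise the crossing lies in one layer. In both cases $z$ is porous.

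After erasing loops, we obtain $\ell=\lfloor\|w\|/r\rfloor-10$ distinct porous points, the first of norm $5r$, with consecutive points at distance $r$. There are at most $40\cdot8^\ell$ such sequences. Each contains at least $\ell/289$ points at mutual distance more than $8r$, and these are porous independently. With $\beta_0=16^{-289}$, the probability that $w$ transmits is thus at most $40\cdot2^{-\ell}$. This is summable over $w$, and every node that decodes is adjacent to one that transmits.
\end{IEEEproof}

\subsection{Block estimates}\label{app:block}

Fix $r\ge1$, and tile $\Z^2$ by the blocks $Q_z=B_r(\hat z)$, where $\hat z=(2r+1)z$ and $z\in\Z^2$. Put $D_z=D\cap Q_z$. Write $z'\simeq z$ if $z'$ is $z$ or one of its four nearest neighbours; then $Q_{z'}\subseteq B_{4r}(\hat z)$. Call $z$ \emph{inner} if $B_{6r}(\hat z)\subseteq\G_m$. The inner indices form a square centred at $\0$, and their blocks cover all but $O(rm)$ nodes.

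A site is \emph{long} in a layer if an open path joins it to distance $10r$. This has probability $q:=\pi_p(0,10r)$. Let $F_j(z)$ be the event that $\hat z+A(5r,6r)$ contains an open circuit around $\hat z$ in layer $j$. Planarity gives the following.

\smallskip
\noindent$(\dagger)$ On $F_j(z)$, any two sites of $B_{4r}(\hat z)$ that are long in layer $j$ are joined in that layer inside $B_{6r}(\hat z)$.

\smallskip
Call $(p,r)$ \emph{admissible} if $p\le p_c$, $\P(F_j(z))\ge c_0$ and $q\ge c_0\pi(r)$. We fix $c_0>0$ small enough for two things to hold. First, by (P1) and continuity, for each $r$ the pair $(p,r)$ is admissible for all $p\le p_c$ close enough to $p_c$. Second, on the triangular lattice, it is admissible whenever $20r\le L(p)$ as in (P3).

Define $K(x,y)=q^{-2}\,\P(x\text{ and }y\text{ are long in layer }1)$. By the Harris inequality, $K\ge1$. For a finite set $S$ and $\ell\ge1$, put
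\begin{align*}
I_\ell(S)&=\frac1{|S|^2}\sum_{x,y\in S}K(x,y)^\ell,\\
J_\ell(r)&=\frac1{r^2}\sum_{d=1}^{2r}d\,\Bigl(\frac{\pi(d)}{\pi(r)}\Bigr)^{\ell},
\end{align*}
with $I_\ell(\emptyset)=\infty$.

\begin{lem}\label{lem:energy}
For each $\ell$ there is a constant $C(\ell)$ such that, for admissible $(p,r)$ and all $t>0$,
\[
\P\bigl(I_\ell(D_z)>t\bigr)\le\frac1{\eps r^2}+\frac{C(\ell)}{t}\Bigl(J_\ell(r)+\frac1{\eps r^2\pi(r)^\ell}\Bigr).
\]
\end{lem}
\begin{IEEEproof}
Let $x,y\in Q_z$ with $d=\|x-y\|\ge3$. If both are long, there are open arms in the three disjoint regions $B_{\lfloor d/3\rfloor}(x)$, $B_{\lfloor d/3\rfloor}(y)$ and $x+A(2d,10r)$. By (P1), this has probability $O(\pi(d)\pi(r))$. Hence $K(x,y)=O(\pi(d)/\pi(r))$. The same bound holds for $d\le2$, since $K\le1/q$.

Separating the diagonal terms, we see that the mean of $\sum_{x,y\in D_z}K(x,y)^\ell$ is at most a constant, depending on $\ell$, times
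\[
\eps^2r^4J_\ell(r)+\eps r^2\pi(r)^{-\ell}.
\]
By Chebyshev's inequality, $|D_z|\ge2\eps r^2$ except with probability $1/(\eps r^2)$. Markov's inequality finishes the proof.
\end{IEEEproof}

The next lemma is a variant of the standard energy bound on hitting probabilities (cf.\ \cite{lyons}).

\begin{lem}\label{lem:hit}
Let $S$ be a fixed finite non-empty set, and let $G$ be an increasing event for one layer. With probability at least $\P(G)^{2k}/I_k(S)$, the event $G$ occurs in each of $k$ given layers, and some site of $S$ is long in all of them.
\end{lem}
\begin{IEEEproof}
Let $Z$ be the number of such sites if $G$ occurs in all $k$ layers, and $0$ otherwise. The Harris inequality gives $\E[Z]\ge|S|\,(q\,\P(G))^k$. Dropping the condition on $G$ gives $\E[Z^2]\le q^{2k}|S|^2I_k(S)$. Now use $\P(Z>0)\ge\E[Z]^2/\E[Z^2]$.
\end{IEEEproof}

For the rest of this subsection, assume that $\lambda>0$. Put $f(r)=r^{-\lambda/2}g(r)$, and call $r$ a \emph{record} if $f(r)\ge f(d)$ for all $1\le d\le r$. By \eqref{eq:g}, $f$ is unbounded. So there are infinitely many records, and along them $g(r)\ge g(1)r^{\lambda/2}\to\infty$. At a record, $(\pi(d)/\pi(r))^{k+1}$ is at most $(r/d)^{2-\lambda/2}$ for $d\le r$, and at most $1$ for $d>r$. Summing gives
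\begin{equation}\label{eq:J}
J_{k+1}(r)\le2/\lambda+2 .
\end{equation}

\begin{prop}\label{prop:spread}
Let $\lambda>0$. There are $n_0$ and $T$, depending only on $k$ and the lattice, with the following property. If $n\ge n_0$, $r$ is a record, $(p,r)$ is admissible and $\eps g(r)\ge T$, then $p^*_{k,n}(\eps)\le p$.
\end{prop}
\begin{IEEEproof}
Let $\xi=\xi(\frac12)$ be as in (P4), and put $T=20/\xi$. Call $z$ \emph{regular} if $I_{k+1}(D_z)\le a_0$. By Lemma~\ref{lem:energy} and \eqref{eq:J}, we can choose $a_0\ge1$, depending only on $k$ and the lattice, so that this fails with probability at most $\xi/10$. Set
\[
c_1=\frac{c_0^2}{8a_0},\qquad a=\frac{4a_0}{c_0^2c_1}.
\]

\emph{Good layers.} Call layer $j$ \emph{good at $z$} if $F_j(z)$ occurs and there is $S\subseteq D_z$, with $I_k(S)\le a$, all of whose sites are long in layer $j$. For fixed $D$, this event is increasing. We claim that, given any $D$ for which $z$ is regular, it has probability at least $c_1$.

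To see this, let $S$ consist of all sites of $D_z$ that are long in layer $j$, and put $\mu=q|D_z|$. The variable $|S|\mathbf 1_{F_j(z)}$ has mean at least $c_0\mu$, by the Harris inequality. Its second moment is at most $\mu^2I_1(D_z)\le a_0\mu^2$. By the Paley--Zygmund inequality, with probability at least $2c_1$, the event $F_j(z)$ occurs and $|S|\ge c_0\mu/2$. Next, $\sum_{x,y\in S}K(x,y)^k$ has mean $\mu^2I_{k+1}(D_z)\le a_0\mu^2$. So it exceeds $a_0\mu^2/c_1$ with probability at most $c_1$. Together, these prove the claim.

\emph{Sound blocks.} Call $z$ \emph{sound} if
\begin{enumerate}
\item[(i)] some layer is good at $z$; and
\item[(ii)] for every $z'\simeq z$ and every layer $i$ that is good at $z'$, some repeater in $Q_{z'}$ is long in layer $i$ and in $k$ other layers that are good at $z$.
\end{enumerate}
Condition on a set $D$ for which all five $z'\simeq z$ are regular. For (ii), condition also on layer $i$, and fix a set $S$ witnessing that it is good at $z'$. Form $\lfloor(n-1)/k\rfloor$ disjoint groups of $k$ other layers. Apply Lemma~\ref{lem:hit}, with $G$ the event of being good at $z$. The groups independently provide the required repeater, each with probability at least $c_1^{2k}/a$. Thus $z$ fails to be sound with probability at most
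\[
\frac\xi2+(1-c_1)^n+5n\Bigl(1-\frac{c_1^{2k}}a\Bigr)^{\lfloor(n-1)/k\rfloor}.
\]
Choose $n_0$ so that this is at most $\xi$ for all $n\ge n_0$. This choice does not involve $\eps$, $r$ or $p$. Soundness depends only on $B_{14r}(\hat z)$, so (P4) applies.

\emph{Propagation.} Modify the protocol by letting all nodes of $B_{4r}$ hold all packets from the start. Call $z$ \emph{lit} if, for every layer $j$ that is good at $z$, all sites of $B_{4r}(\hat z)$ that are long in layer $j$ transmit packet $j$. For large $m$, the index $\0$ is lit.

Let $z$ be lit and sound, let $z'\simeq z$ be inner, and let layer $i$ be good at $z'$. The repeater provided by (ii) transmits $k$ distinct packets, so it holds all $n$. It is open in layer $i$, so it transmits packet $i$. By $(\dagger)$, so do all sites of $B_{4r}(\hat z')$ that are long in layer $i$. Hence $z'$ is lit. Taking $z'=z$ and using (i), we also see that $Q_z$ contains a repeater that holds all packets.

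By (P4), each inner block therefore contains such a repeater with probability at least $\frac12$. Let $\widetilde R$ count the nodes outside $B_{4r}$ that decode in the modified protocol. We have shown that $\liminf_m\E[\widetilde R]/m^2>0$.

Finally, let $O$ be the event that all sites of $B_{4r}$ are open in all layers. On $O$, the two protocols make the same transmissions. By the Harris inequality, $\E[R^m_{k,n}]\ge\P(O)\,\E[\widetilde R]$. As $\P(O)>0$ does not depend on $m$, the proposition follows.
\end{IEEEproof}

\subsection{Derivations of results for sparse repeaters}\label{app:sparse}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Here $\lambda<0$. Apply Proposition~\ref{prop:b} with $s=\lambda/2$, and take $\eps_0=\min\{1,\beta/C_*\}$. For $\eps\le\eps_0$ and $p<p_c$, we get $b(M^i)\to0$. By (P2), the hypothesis of Lemma~\ref{lem:die} holds at $r=M^i$ for large $i$. So $p^*_{k,n}(\eps)\ge p_c$, and Lemma~\ref{lem:base} gives equality.

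(b) Here $\lambda>0$. Given $\eps>0$, choose a record $r$ with $\eps g(r)\ge T$. Then choose $p<p_c$ with $(p,r)$ admissible, and apply Proposition~\ref{prop:spread}.

The last assertion holds because $19\cdot\frac5{48}<2<20\cdot\frac5{48}$.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:shift}]
Now $\lambda=(91-5k)/48>0$ and $g(r)=r^{\lambda+o(1)}$. Take the largest $n_0$ given by Proposition~\ref{prop:spread} for $k\le18$. Fix a small $\eta>0$.

First let $s>\lambda$. With the constants of Proposition~\ref{prop:b}, let $r$ be the largest power of $M$ such that $C_*\eps r^s\le\min\{\beta,\beta_0/8\}$. Then $r=\eps^{-1/s+o(1)}$ and $4b(r)\le\beta_0/2$ for all $p\le\frac12$. For $p=\frac12-r^{-3/4+\eta}$, (P3) gives $r/L(p)\to\infty$, and so $n\pi_p(r,2r)\to0$. Lemma~\ref{lem:die} yields
\[
\tfrac12-p^*_{k,n}(\eps)\le\eps^{(3/4-\eta)/s+o(1)}.
\]

Next let $0<s<\lambda$ and $t=\lceil\eps^{-1/s}\rceil$. Let $r$ maximize $f$ on $\{1,\dots,t\}$, so that $r$ is a record. Since $f(d)=d^{\lambda/2+o(1)}$, we have $r=t^{1+o(1)}$, and hence $\eps g(r)\to\infty$. For $p=\frac12-t^{-3/4-\eta}$ and small $\eps$, (P3) gives $L(p)\ge20r$. Proposition~\ref{prop:spread} yields
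\[
\tfrac12-p^*_{k,n}(\eps)\ge\eps^{(3/4+\eta)/s+o(1)}.
\]
Let $s\to\lambda$ and $\eta\to0$ in both bounds, and note that $3/(4\lambda)=36/(91-5k)$.
\end{IEEEproof}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:near}]
Fix a small $\eta>0$.

\emph{Lower bound.} Take $p=p_c$, $\eps=n^{-\gamma_k-3\eta}$ and $r=\lceil n^{1/\alpha+\eta}\rceil$. Run the protocol on the whole lattice without re-encoding. By (P1), there is a constant $C'$ such that a given packet is heard outside $B_r$ with probability at most $C'\pi(r)$, and is heard at a given $x\ne\0$ with probability at most $C'\pi(\|x\|)^2$. The second bound uses disjoint arms near $\0$ and near $x$. So the probability that some packet is heard outside $B_r$, or that some repeater in $B_r\setminus\{\0\}$ decodes, is at most
\begin{equation}\label{eq:ignite}
C'n\pi(r)+8\eps\sum_{d=1}^rd\,\min\bigl\{1,(C'n\pi(d)^2)^k\bigr\}.
\end{equation}
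The first term tends to $0$. In the sum, the terms with $d\le d_0:=n^{1/(2\alpha)}$ contribute at most $n^{1/\alpha}$. Each remaining term is at most $d^{-1}n^{o(1)}\cdot n^kd^{2-2k\alpha}$. The last factor is monotone in $d$. It equals $n^{1/\alpha}$ at $d_0$, and is at most $n^{2/\alpha-k+2\eta+o(1)}$ at $r$. So the sum is at most $n^{\gamma_k+2\eta+o(1)}$, and \eqref{eq:ignite} tends to $0$.

Outside this event, allowing re-encoding changes nothing, and $R^m_{k,n}\le|B_r|$ for all $m$. For large $n$, it follows that $p_{k,n,\delta}(m,\eps)\ge p_c$ for all large $m$. By monotonicity in $\eps$, we get $\eps_{k,n,\delta}\ge n^{-\gamma_k-3\eta}$.

\emph{Upper bound.} Take $\eps=n^{-\gamma_k+3\eta}$ and, for now, $p=p_c$. Reserve $k$ layers, and call the other $n-k$ the working layers. We use the blocks of Section~\ref{app:block}, at a scale $r$ chosen below. Two sites of $B_{4r}(\hat z)$ are \emph{partners at $z$} if there are $k$ working layers $j$ in which both are long and $F_j(z)$ occurs. This relation is symmetric. If $z$ is inner and one of two distinct partners holds all packets, then the other decodes, by $(\dagger)$.

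Call $z$ \emph{linked} if, for each $z'\simeq z$, every $x\in Q_z$ has a partner at $z$ that belongs to $D_{z'}$. We claim that, for a suitable $r$, this has probability tending to $1$ as $n\to\infty$.

Suppose first that $\gamma_k=1/\alpha$. Take $r=\lceil n^{1/(2\alpha)-\eta}\rceil$. Then $\eps r^2\to\infty$, so the five sets $D_{z'}$ are non-empty with probability tending to $1$. Given such a $D$, fix $y\in D_{z'}$ and $x\in Q_z$. The number of working layers in which both are long and $F_j(z)$ occurs is binomial. By the Harris inequality, its mean is at least $c_0q^2(n-k)=n^{2\alpha\eta+o(1)}$. For large $n$, it is less than $k$ with probability at most $\exp(-n^{\alpha\eta})$. A union bound over $x$ and $z'$ proves the claim.

Suppose next that $\gamma_k=2/\alpha-k>1/\alpha$, so that $k\alpha<1$. Take $r=\lceil n^{1/\alpha-\eta}\rceil$. Then
\[
nq=n^{\alpha\eta+o(1)},\quad \eps r^2\pi(r)^k\to\infty,\quad J_k(r)=n^{o(1)}.
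\]
By Lemma~\ref{lem:energy}, with probability tending to $1$, we have $I_k(D_{z'})\le n^{\alpha\eta/3}$ for all $z'\simeq z$. Fix such a $D$, together with $x\in Q_z$ and $z'$. Let $U$ be the set of working layers in which $x$ is long and $F_j(z)$ occurs. By the Chernoff bound, $|U|\ge c_0q(n-k)/2$ except with probability $\exp(-c_0q(n-k)/8)$.

Given $U$, its layers are independent, and each is conditioned on an increasing event. Divide them into groups of $k$. By the Harris inequality and Lemma~\ref{lem:hit} with $G$ the sure event, each group has a common long site in $D_{z'}$ with probability at least $n^{-\alpha\eta/3}$. Such a site is a partner of $x$. For large $n$, the total failure probability is at most $\exp(-n^{\alpha\eta/2})$, and a union bound again proves the claim.

Now fix $n$ so large that $z$ is linked with probability greater than $1-\xi(\delta/2)$. This event depends only on $B_{14r}(\hat z)$. By continuity, the bound remains true at some $p\in(0,p_c)$, which we use from now on. By (P4), each inner $z$ is joined to $\0$ by a path of linked inner blocks with probability at least $1-\delta/2$.

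Call a block a \emph{hub} if all its sites are open in all reserved layers. Blocks are hubs with a fixed positive probability, independently of one another, of $D$ and of the working layers. Choose the path above without looking at the reserved layers. It has at least $\|z\|$ distinct blocks, so it contains a hub with conditional probability tending to $1$ as $\|z\|\to\infty$.

Suppose that it does, and let $w\in Q_z$. Follow the path from the source to the hub, choosing in each block a repeater that is a partner of the previous site. Do the same from $w$ to the hub. The two chains end at repeaters of the hub, and these are joined in the $k$ reserved layers. Decoding therefore passes along the first chain, across the hub, and back along the second chain to $w$.

Consequently, $\liminf_m\E[R^m_{k,n}]/m^2\ge1-\delta/2$. So $p_{k,n,\delta}(m,\eps)\le p<p_c$ for all large $m$, and $\eps_{k,n,\delta}\le n^{-\gamma_k+3\eta}$. Letting $\eta\to0$ completes the proof.
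\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

We work at $p=p_c$ and $\eps=1$. Choose $\rho'$ with $1-\kappa(p_c)/p_c<\rho'<\rho$. Lemma~\ref{lem:stop} provides a $\rho'$-stopping set $W$. After a translation, $\0\in W\subseteq B_{r_0}$ for some $r_0\ge1$. Neither $W$ nor $r_0$ depends on $k$ or $n$.

Suppose that $\0$ is $r_0$-bad, and take a history witnessing this. Among its regenerations located in $W$, choose one that has none of the others as an ancestor, and let $x$ be its site. Tracing its parents backwards, we meet only relays until we leave $W$. So the event defining $h_W(x)$ occurs in at least $k\ge\rho n$ layers. Hoeffding's inequality and translation invariance give
\begin{equation}\label{eq:start}
b(r_0)\le|B_{r_0}|\,|W|\,e^{-2n(\rho-\rho')^2}.
\end{equation}

By (P1), we can fix $M$ as in Lemma~\ref{lem:rec} such that $\pi(11r,Mr/4)\le4^{-1/\rho}$ for all $r\ge1$. Since $k\ge\rho n$ and $\binom nk\le2^n$, the coefficient of $b(r)$ in that lemma is at most $9M^2n2^{-n}$. For large $n$, we thus have
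\[
b(Mr)\le\tfrac14\,b(r)+225M^4\,b(r)^2\qquad(r\ge1).
\]
Also, $b(r_0)\le1/(900M^4)$ for large $n$, by \eqref{eq:start}. Induction gives $b(M^ir_0)\le2^{-i}b(r_0)\to0$.

Badness is an increasing event, so $b(M^ir_0)\to0$ at every $p<p_c$ as well. Now (P2) and Lemma~\ref{lem:die} give $p^*_{k,n}(1)\ge p_c$, and Lemma~\ref{lem:base} gives equality. \hfill$\blacksquare$

\end{document}
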